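# LAST-ITERATE COMPLEXITY OF BACKTRACKING GRADIENT DESCENT FOR CONVEX MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fliege, Vaz, and Vicente proved that gradient descent with backtracking, applied to convex objectives with $L$-Lipschitz gradients, reduces a scalarized optimality gap at the rate $1/k$, provided that its iterates converge. For the norm of the steepest descent direction at the current iterate, this gives the rate $1/\sqrt{k}$.

Under the same assumptions we improve the latter rate to $k^{-\alpha}$, where $\alpha=1$ for $L\le 2$ and $1/\alpha=1+(1-\theta)(L-2)/(L-2+2\theta)$ for $L>2$. Here $\theta\in(0,1)$ is the sufficient decrease constant, and backtracking starts from the unit stepsize. The bound is independent of the numbers of variables and objectives, and among such bounds its order is exact for every $L>2$ and every $\theta$. We also show that the rate is $1/k$ for one objective, whereas for two objectives and $L>3$ the worst case over all dimensions is polynomially slower than $1/k$.

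**Keywords:** Multiobjective optimization, gradient descent, backtracking, last iterate, worst-case complexity.

**Math. Subject Classification (2020):** 90C29, 90C25, 90C60.

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb{R}^n} F(x)\equiv(f_1(x),\ldots,f_m(x)),$$

where, throughout the paper, all the $f_i:\mathbb{R}^n\to\mathbb{R}$ are convex and have $L$-Lipschitz gradients. The gradient method of Fliege and Svaiter [1] sets $x^{k+1}=x^k+t_kd^k$, where

$$d^k=\arg\min_{d\in\mathbb{R}^n}\Big\{\max_i\nabla f_i(x^k)^\top d+\tfrac12\|d\|^2\Big\}\tag{1}$$

and $t_k$ is found by backtracking from $t=1$. The number $\|d^k\|$ is the standard measure of Pareto criticality.

Fliege, Vaz, and Vicente [2] established global rates for this method. Their convex theorem [2, Theorem 4.1] assumes that $x^k\to x^*$ and bounds a weighted mean of the gaps $f_i(x^k)-f_i(x^*)$ by a multiple of $\|x^0-x^*\|^2/k$. Rates for constant and Armijo stepsizes were obtained by Zeng, Dai, and Huang [13], and rates for a merit function by Tanabe, Fukuda, and Yamashita [10]. Adaptive stepsizes are studied in [5, 6]. Garmanjani [3] proved that trust-region methods reach an $\epsilon$-critical point of a convex problem in $O(1/\epsilon)$ iterations. Sampaio [8] derived lower bounds by embedding single-objective problems in multiobjective ones.

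A $1/k$ rate for function values yields a $1/k$ rate for the *smallest* of $\|d^0\|,\ldots,\|d^k\|$, by an argument familiar for $m=1$ (Nesterov [7]). If all stepsizes are at most $2/L$, these norms do not increase, and the rate passes to the last one. Backtracking, however, can accept longer steps, and $\|d^k\|$ may then grow again after it has been small. Since each gap is at least a multiple of $\|d^k\|^2$, the theorem of [2] gives $\|d^k\|=O(1/\sqrt k)$. We know of no better exponent in the literature for this method. Gaps between the best and the last gradient norm have recently been studied for accelerated single-objective methods by Vernimmen and Glineur [12].

Our purpose is to find the true order of $\|d^k\|$ under the assumptions of [2, Theorem 4.1], for both line searches of that paper. Let $\theta$ be the sufficient decrease constant defined in Section 3. For $L>2$, put

$$p=\frac{\theta L}{L-2+2\theta}\in(\theta,1),\qquad \alpha=\frac1{2-p}\in\Big(\frac12,1\Big).\tag{2}$$

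We prove that $\|d^k\|\le C\|x^0-x^*\|(k+1)^{-\alpha}$, with $C$ depending only on $L$ and $\theta$ (Theorem 3.1). For the line search used in [2, Theorem 4.1], $\alpha$ always exceeds $2/3$. For every $k$, the bound is attained up to a constant factor by a problem with $k+1$ objectives and $k+3$ variables (Theorem 4.1).

That $\alpha$ is below one is a multiobjective effect. For $m=1$ the same algorithm has the rate $1/k$ for every $L$ (Theorem 3.2). For $m=2$ and $L>3$, the worst case over all dimensions is already polynomially slower (Theorem 4.2).

## 2. Pareto criticality

A point is Pareto critical when some convex combination of the gradients vanishes there. By the following characterization, which goes back to [1], this happens at $x^k$ exactly when $d^k=0$.

**Lemma 2.1.** *A vector $d$ solves (1) if and only if $-d$ is a convex combination of the gradients $\nabla f_i(x^k)$ and*

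$$\nabla f_i(x^k)^\top d\le-\|d\|^2\quad\text{for all } i.\tag{3}$$

**Proof:** Optimality in (1) means that $-d=\sum_i\lambda_i\nabla f_i(x^k)$, with convex weights supported on the indices that maximize $\nabla f_i(x^k)^\top d$. For any convex weights representing $-d$, the weighted mean of these inner products is $-\|d\|^2$. The support condition is therefore equivalent to (3). ∎

We denote by $\lambda^k$ such a vector of weights and set $\phi_k=\sum_i\lambda_i^kf_i$, so that $d^k=-\nabla\phi_k(x^k)$.

We will need both directions of the interpolation theorem of Taylor, Hendrickx, and Glineur.

**Lemma 2.2.** [11] *Given finitely many triples $(x_a,G_a,\varphi_a)\in\mathbb{R}^n\times\mathbb{R}^n\times\mathbb{R}$, there is a convex function with $L$-Lipschitz gradient that has value $\varphi_a$ and gradient $G_a$ at each $x_a$ if and only if*

$$\varphi_a-\varphi_b-G_b^\top(x_a-x_b)\ge\frac1{2L}\|G_a-G_b\|^2\quad\text{for all }a,b.\tag{4}$$

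Adding (4) for $(a,b)$ and $(b,a)$ gives the cocoercivity inequality $(G_a-G_b)^\top(x_a-x_b)\ge\|G_a-G_b\|^2/L$.

## 3. Gradient descent in the convex case

Algorithm 1 covers both methods analyzed in [2]. Test (A) is the Armijo condition of [1], and test (B) is the one used in [2, Theorem 4.1]. We omit the stopping rule, so the sequence becomes constant if it reaches a critical point.

> **Algorithm 1** Backtracking gradient descent
>
> 1: Take $x^0\in\mathbb{R}^n$ and select one of the following tests, with $\beta\in(0,1)$ or $\gamma\in(0,1)$:
>
> (A) $f_i(x^k+td^k)\le f_i(x^k)+\beta t\nabla f_i(x^k)^\top d^k$ for all $i$;
>
> (B) $f_i(x^k+td^k)\le f_i(x^k)+t\nabla f_i(x^k)^\top d^k+\frac{\gamma t}2\|d^k\|^2$ for all $i$.
>
> 2: For $k=0,1,\ldots$, obtain $d^k$ from (1), let $t_k$ be the first of $1,\frac12,\frac14,\ldots$ to pass the test, and put $x^{k+1}=x^k+t_kd^k$.

We set $\theta=\beta$ for test (A) and $\theta=1-\gamma/2$ for test (B). The first two lemmas collect known facts in the form that we need.

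**Lemma 3.1.** *Either test is passed whenever*

$$f_i(x^k+td^k)-f_i(x^k)-t\nabla f_i(x^k)^\top d^k\le(1-\theta)t\|d^k\|^2\quad\text{for all }i.\tag{5}$$

*Moreover, $t_k\ge t_{\min}\equiv\min\{1,(1-\theta)/L\}$ and*

$$f_i(x^k)-f_i(x^{k+1})\ge\theta t_k\|d^k\|^2\quad\text{for all }i.\tag{6}$$

**Proof:** Condition (5) is test (B), and by (3) it implies test (A). It holds for all $t\le2(1-\theta)/L$, which gives the bound on $t_k$. Inserting (3) in either test gives (6). ∎

The next lemma uses the quasi-Fejér argument of Graña Drummond and Svaiter [4]. By (6), any cluster point of $\{x^k\}$ can serve as $\bar x$. In particular, the iterates converge if $\{x:F(x)\le F(x^0)\}$ is bounded.

**Lemma 3.2.** *Suppose that $F(\bar x)\le F(x^l)$ for all $l$. Let $R=\|x^0-\bar x\|$ and $C_0=(1+1/(\theta^2t_{\min}))^{1/2}$. Then $\{x^k\}$ converges and, for all $k$,*

$$\sum_{l\ge0}t_l\|d^l\|^2\le C_0^2R^2,\qquad\|x^k-\bar x\|\le C_0R,\qquad\min_{l\le k}\|d^l\|\le\frac{C_0R}{\sqrt\theta\,t_{\min}(k+1)}.$$

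**Proof:** Let $A_l=\sum_{j\ge l}t_j\|d^j\|^2$. By (6) and convexity,

$$\theta A_l\le\phi_l(x^l)-\phi_l(\bar x)\le(d^l)^\top(\bar x-x^l).$$

For $l=0$ this shows that $A_0$ is finite and $\theta A_0\le R\sqrt{A_0/t_{\min}}$, so $A_0\le(C_0^2-1)R^2$. For general $l$ it gives

$$\|x^{l+1}-\bar x\|^2\le\|x^l-\bar x\|^2-2\theta t_lA_l+t_l\|d^l\|^2.\tag{7}$$

Hence $\|x^{k+1}-\bar x\|^2+2\theta\sum_{l\le k}t_lA_l\le C_0^2R^2$. The remaining bounds follow, since $2\sum_{l\le k}t_lA_l\ge t_{\min}^2(k+1)^2\min_{l\le k}\|d^l\|^2$.

The sequence is bounded, so it has a cluster point $x^*$. Applying (7) to $x^*$ gives $\|x^j-x^*\|^2\le\|x^l-x^*\|^2+A_l$ for $j\ge l$. As $A_l\to0$, the whole sequence converges. ∎

**Remark 3.1.** *If $t\le2/L$, cocoercivity gives the classical inequality $\|\nabla\phi_k(x^k+td^k)\|\le\|d^k\|$. Also, (3) implies $\|d^{k+1}\|\le\|\nabla\phi_k(x^{k+1})\|$. Thus for $L\le2$ the norms $\|d^k\|$ do not increase, and Lemma 3.2 gives them the rate $1/k$. The same holds for any $L$ if the first inequality is added to the line search as a second test, at the price of gradient evaluations at trial points.*

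We now turn to the unmodified algorithm with $L>2$. The key observation is that the constant $\theta$ in (6) improves to the constant $p$ of (2) when the step is measured between shifted points.

**Lemma 3.3.** *Let $L>2$, let $\phi$ be any convex combination of the objectives, and put $z^l=x^l-\nabla\phi(x^l)/L$. Then, for all $l$,*

$$\phi(x^l)-\phi(x^{l+1})\ge\frac p{t_l}\|z^{l+1}-z^l\|^2.$$

**Proof:** Write $t=t_l$, $d=d^l$, and

$$D=\frac{\phi(x^l)-\phi(x^{l+1})}t,\qquad\omega=\frac{\nabla\phi(x^{l+1})-\nabla\phi(x^l)}t.$$

From (4) and then (3),

$$D\ge-\nabla\phi(x^{l+1})^\top d+\frac t{2L}\|\omega\|^2\ge\|d\|^2-t\Big(\omega^\top d-\frac{\|\omega\|^2}{2L}\Big).$$

The term in parentheses is nonnegative by cocoercivity, so we may replace the factor $t\le1$ by one. Completing the square,

$$D\ge\frac L2\|d-\omega/L\|^2-\Big(\frac L2-1\Big)\|d\|^2.$$

By (6), $\|d\|^2\le D/\theta$, and therefore $D\ge p\|d-\omega/L\|^2$. Finally, $z^{l+1}-z^l=t(d-\omega/L)$. ∎

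We will follow the iterates backwards from $x^{k+1}$ and show that, if $\|d^k\|$ is large, they must have come from far away. The next lemma provides the growth estimate.

**Lemma 3.4.** *Let $p\in(0,1)$, $\alpha=1/(2-p)$, and $K>0$. Let $E$ be a step function on $(0,S]$ with $E\ge E_{\min}>0$, and put $W(s)=(2\int_0^sE)^{1/2}$. Suppose that for each $s\in(0,S]$ there is a Lipschitz function $\rho$ on $[0,s]$ such that $\rho(0)=0$,*

$$p\int_0^s(\rho')^2\le E(s),\qquad\text{and}\qquad\rho(u)\ge(1-\eta)W(u)-\frac K\eta\sqrt{E(s)}\tag{8}$$

*for all $u\in[0,s]$ and $\eta\in(0,1]$. Then $W(S)\ge c\sqrt{E_{\min}}\,S^\alpha$, where $c>0$ depends only on $p$ and $K$.*

**Proof:** Let $\kappa(s)=\inf_{0<u\le s}W(u)/u^\alpha$. Since $\alpha>1/2$, we have $\kappa(s)\ge\sqrt{2E_{\min}}$ for $s\le1$. We may therefore assume $S>1$.

Fix $s\in(1,S]$ and the corresponding $\rho$, and set

$$\eta=s^{-1/8},\qquad a=(1-\eta)\kappa(s),\qquad b=K\sqrt{E(s)}/\eta.$$

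Let $\psi(u)=u^\alpha$ on $[\sqrt s,s]$, and extend $\psi$ linearly to $[0,\sqrt s]$ with $\psi(0)=0$. Then $\psi(u)\le u^\alpha$, and $\psi'$ is positive and nonincreasing. By (8), the function $h=\rho-a\psi$ satisfies $h\ge-b$ and $h(0)=0$. The second mean value theorem gives a point $u_0\in[0,s]$ such that

$$\int_0^sh'\psi'=\psi'(0)h(u_0)\ge-b\,\psi'(0)\ge-b\,s^{-1/4}\|\psi'\|_2,$$

where $\|\cdot\|_2$ is the norm of $L^2(0,s)$. By the Cauchy–Schwarz inequality, $a\|\psi'\|_2\le\|\rho'\|_2+bs^{-1/4}$. Hence

$$a\sqrt p\,\|\psi'\|_2\le(1+Ks^{-1/8})\sqrt{E(s)}.$$

Since $2\alpha-1=p\alpha$, integration over $[\sqrt s,s]$ gives $p\|\psi'\|_2^2\ge\alpha s^{2\alpha-1}(1-s^{1/2-\alpha})$. With $\nu=\min\{1/8,\alpha-1/2\}$, we conclude that

$$E(s)\ge\alpha\,\kappa(s)^2s^{2\alpha-1}\big(1-(3+2K)s^{-\nu}\big).\tag{9}$$

The function $\log\kappa$ is Lipschitz on $[1,S]$, and it is locally constant where $W(s)>\kappa(s)s^\alpha$. At almost every other point its derivative equals that of $\log(W(s)/s^\alpha)$. There $W(s)=\kappa(s)s^\alpha$, so (9) gives

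$$(\log\kappa)'(s)=\frac{E(s)}{W(s)^2}-\frac\alpha s\ge-(3+2K)s^{-1-\nu}.$$

Integrating, $\kappa(S)\ge\kappa(1)\exp(-(3+2K)/\nu)$. ∎

To apply the lemma, fix $k$ and define, for $0\le l\le k+1$,

$$s_l=\sum_{j=l}^kt_j,\qquad r_l=\|x^l-x^{k+1}\|,\qquad Q_l=\sum_{j=l}^kt_j^2\|d^j\|^2.$$

For $l\le k$ let $E_l=(d^l)^\top(x^{k+1}-x^l)$. Convexity and (6) give

$$E_l\ge\phi_l(x^l)-\phi_l(x^{k+1})\ge\theta\sum_{j=l}^kt_j\|d^j\|^2\ge\theta Q_l.\tag{10}$$

Summing the identities $r_{j+1}^2=r_j^2-2t_jE_j+t_j^2\|d^j\|^2$, we obtain

$$2\sum_{j=l}^kt_jE_j=r_l^2+Q_l.\tag{11}$$

If the iterates converge to $x^*$, Lemma 3.2 yields

$$r_0^2+Q_0\le5C_0^2\|x^0-x^*\|^2.\tag{12}$$

**Theorem 3.1.** *Let $f_1,\ldots,f_m$ be convex with $L$-Lipschitz gradients, $L>2$, and let $\alpha$ be given by (2). If the iterates of Algorithm 1 converge to $x^*$, then*

$$\|d^k\|\le\frac{C\,\|x^0-x^*\|}{(k+1)^\alpha}\quad\text{for all }k\ge0,$$

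*where $C$ depends only on $L$ and $\theta$. For each such run, moreover, $\|d^k\|=o(k^{-\alpha})$.*

**Proof:** Assume $d^k\ne0$. Let $S=s_0$, and let $E(s)=E_j$ for $s\in(s_{j+1},s_j]$. By (10) we may take $E_{\min}=\theta t_{\min}\|d^k\|^2$. By (11), $W(s_l)^2=r_l^2+Q_l$.

We verify (8) for $s\in(s_{j+1},s_j]$. Take $\phi=\phi_j$ in Lemma 3.3, and let $\rho$ be the piecewise linear function with $\rho(s_l)=\|z^l-z^{k+1}\|$ for $j\le l\le k+1$. Then $\rho(0)=0$ and

$$p\int_0^{s_j}(\rho')^2\le\sum_{l=j}^k\frac p{t_l}\|z^{l+1}-z^l\|^2\le\phi_j(x^j)-\phi_j(x^{k+1})\le E_j.\tag{13}$$

For $j\le l\le k+1$, put $\zeta^l=(\nabla\phi_j(x^l)-\nabla\phi_j(x^j))/L$. From $L>2$, (4), and $\phi_j(x^l)\le\phi_j(x^j)$,

$$\|\zeta^l\|^2\le\phi_j(x^l)-\phi_j(x^j)+(d^j)^\top(x^l-x^j)\le E_j+\|d^j\|r_l.$$

Thus $\|\zeta^{k+1}\|\le\sqrt{E_j}$ and $\|\zeta^l\|\le\sqrt{E_j}+\eta r_l+\|d^j\|/(4\eta)$. Since $z^l-z^{k+1}=x^l-x^{k+1}-\zeta^l+\zeta^{k+1}$,

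$$\rho(s_l)\ge(1-\eta)r_l-2\sqrt{E_j}-\frac{\|d^j\|}{4\eta}.$$

By (10) and $Q_l\le Q_j$,

$$\|d^j\|\le\sqrt{E_j/(\theta t_{\min})},\qquad r_l\ge W(s_l)-\sqrt{E_j/\theta}.$$

For $u\in[s_{l+1},s_l]$ with $j\le l\le k$, we have $W(u)\le W(s_l)$. Also $\rho(u)\ge\rho(s_l)-\sqrt{E_j/p}$, by (13) and $t_l\le1$. As $p>\theta$, these inequalities prove (8) with $K=5/\sqrt{\theta t_{\min}}$.

Lemma 3.4, (12), and $S\ge t_{\min}(k+1)$ now give

$$c\sqrt{\theta t_{\min}}\,\|d^k\|\,\big(t_{\min}(k+1)\big)^\alpha\le W(S)\le\sqrt5\,C_0\|x^0-x^*\|.$$

For the last assertion, apply this bound to the run that starts at $x^{\lfloor k/2\rfloor}$, whose distance to $x^*$ tends to zero. ∎

With a single objective the functions $\phi_l$ all coincide. The tangent planes at later iterates then also constrain the earlier values, and the exponent becomes one. The use of iterates as comparison points is borrowed from the last-iterate analysis of subgradient methods (Shamir and Zhang [9]).

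**Theorem 3.2.** *Let $m=1$, and let $f_1$ be convex with $L$-Lipschitz gradient. If the iterates of Algorithm 1 converge to $x^*$, then $\|d^k\|\le C\|x^0-x^*\|/(k+1)$ for all $k$, where $C$ depends only on $L$ and $\theta$.*

**Proof:** Let $\Phi_l=f_1(x^l)-f_1(x^{k+1})$ and $I_j=\sum_{l=j}^kt_l\Phi_l$. By (10) and (11), $Q_j\le\Phi_j/\theta$ and $2I_j\le r_j^2+Q_j$. Convexity gives

$$2t_l(\Phi_j-\Phi_l)\ge2t_l(d^l)^\top(x^l-x^j)=\|x^{l+1}-x^j\|^2-\|x^l-x^j\|^2-t_l^2\|d^l\|^2.$$

Summing over $l=j,\ldots,k$, we get $2(s_j\Phi_j-I_j)\ge r_j^2-Q_j\ge2I_j-2Q_j$. Hence $(s_j+1/\theta)\Phi_j\ge2I_j$, and for $j<k$,

$$I_{j+1}=I_j-t_j\Phi_j\le\Big(1-\frac{2t_j}{s_j+1/\theta}\Big)I_j\le\Big(\frac{s_{j+1}+1/\theta}{s_j+1/\theta}\Big)^2I_j.$$

It follows that $\theta t_{\min}^2\|d^k\|^2\le I_k\le(1+1/\theta)^2I_0/s_0^2$. Now use (12) and $s_0\ge t_{\min}(k+1)$. ∎

## 4. The worst case for many objectives and for two objectives

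In both examples of this section, some coordinates carry the progress of the method while the others oscillate. The oscillation determines which gradient solves (1). For convenience, objectives are numbered from zero. We call $f(x')-f(x)-\nabla f(x)^\top(x'-x)$ the *remainder* of $f$ from $x$ to $x'$.

**Lemma 4.1.** *Suppose that the objectives have a common minimizer $\bar x$. Let $x^0,\ldots,x^k$ be points and let $G^l\neq0$ be the gradient at $x^l$ of one of the objectives. Assume that, for all $i$:*

*(a) $(\nabla f_i(x^l)-G^l)^\top G^l\ge0$ for $l\le k$;*

*(b) for $l<k$, $x^{l+1}=x^l-G^l$, and the remainder of $f_i$ from $x^l$ to $x^{l+1}$ is at most $(1-\theta)\|G^l\|^2$.*

*Then Algorithm 1 generates these points, $d^k=-G^k$, and the iterates converge to a point $x^*$ with $0<\|x^0-x^*\|\le2C_0\|x^0-\bar x\|$.*

**Proof:** Lemma 2.1 identifies the directions, and (5) shows that unit steps are accepted. Lemma 3.2 gives convergence and the upper bound. Finally, $x^*\ne x^0$ by (6). ∎

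Our building block is the ramp of width $w>0$,

$$\Psi_w(s)=\begin{cases}0,&s\le0,\\ s^2/(2w),&0\le s\le w,\\ s-w/2,&s\ge w.\end{cases}$$

It is convex, and its derivative is $(1/w)$-Lipschitz with values in $[0,1]$. If $g$ is convex with $\|\nabla g\|\le M$ and an $L_g$-Lipschitz gradient, then $\Psi_w\circ g$ is convex with an $(L_g+M^2/w)$-Lipschitz gradient.

The first example follows a planar path whose steps become longer. For $\sigma\ge0$, put $b(\sigma)=(p+\sigma)\sigma^2$ and $a(\sigma)=(1-b(\sigma))\sigma$.

**Lemma 4.2.** *Let $0<\bar\sigma\le(1-p)/4$ and $k\ge1$. There are positive numbers $r_l,y_l$, $0\le l\le k$, with the following properties. Writing $\sigma_l=y_l/r_l$, $a_l=a(\sigma_l)$, and $b_l=b(\sigma_l)$, we have $y_k=16/(1-p)$, $\sigma_k=\bar\sigma$, and, for $l<k$,*

$$r_{l+1}=r_l-a_l,\qquad y_{l+1}=y_l-b_l,\qquad\sigma_l<\sigma_{l+1}\le\sigma_l(1+2\sigma_l^2).$$

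*Moreover, $r_0\le C_1k^\alpha$, where $C_1$ depends only on $p$ and $\bar\sigma$.*

**Proof:** For $0<\sigma\le\bar\sigma$ we have $b(\sigma)\le\sigma^2$ and

$$\tfrac{1-p}2\sigma^2\le\sigma a(\sigma)-b(\sigma)\le\sigma^2.$$

We construct the sequence backwards from $l=k$, so that all $r_l$ and $y_l$ exceed one. By the intermediate value theorem, there is $\sigma_l\in(0,\sigma_{l+1})$ such that

$$(\sigma_{l+1}-\sigma_l)r_{l+1}=\sigma_la(\sigma_l)-b(\sigma_l).\tag{14}$$

Set $r_l=r_{l+1}+a_l$ and $y_l=y_{l+1}+b_l$. Then (14) says that $y_l=\sigma_lr_l$. It also gives $\sigma_{l+1}-\sigma_l\le\sigma_l^2/r_{l+1}\le\sigma_l^2\sigma_{l+1}$, whence $\sigma_{l+1}\le\sigma_l(1+2\sigma_l^2)$.

Let $I_l=y_l/r_l^p$. From $s-s^2\le\log(1+s)\le s$ for $s\ge0$,

$$\log\frac{y_l}{y_{l+1}}\le\frac{(p+\sigma_l)\sigma_l}{r_{l+1}},\qquad\log\frac{r_l}{r_{l+1}}\ge\frac{\sigma_l-2\sigma_l^2}{r_{l+1}}.$$

Together with (14), this yields

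$$\log\frac{I_l}{I_{l+1}}\le\frac{3\sigma_l^2}{r_{l+1}}\le\frac6{1-p}(\sigma_{l+1}-\sigma_l).$$

Thus $I_l\le e^{3/2}I_k$. Finally, $r_l^{2-p}-r_{l+1}^{2-p}\le2r_l^{1-p}a_l\le2I_l$. Summing gives the bound on $r_0$, because $r_k$ and $I_k$ do not depend on $k$. ∎

**Theorem 4.1.** *Fix $L>2$ and either test, with any value of its parameter. There is $c>0$ such that, for every $k\ge1$, there are $k+1$ convex objectives on $\mathbb{R}^{k+3}$ with $L$-Lipschitz gradients, and a starting point, for which the iterates of Algorithm 1 converge to some $x^*\ne x^0$ and*

$$\|d^k\|\ge\frac{c\,\|x^0-x^*\|}{k^\alpha}.$$

**Proof:** Take the sequence of Lemma 4.2. The constants in $O(\cdot)$ below depend only on $L$ and $\theta$, and $\bar\sigma$ is chosen sufficiently small in terms of these two numbers. Put $\mu=1/(L-1)<1$, $v^l=(a_l,b_l)$, and $B_l=\|v^l\|^2-b_l$. Then

$$\|v^l\|^2=\sigma_l^2+O(\sigma_l^4),\qquad B_l=(1-p-\sigma_l)\sigma_l^2+O(\sigma_l^4)>0.\tag{15}$$

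Since $0<\sigma_{l+1}-\sigma_l\le2\sigma_l^3$, we have $B_{l+1}-B_l=O(\sigma_l^4)$. For small $\bar\sigma$ we also have $\sigma_{l+1}^4\le\sigma_l^4/\mu$. Consequently,

$$\mu^{2(j-l)}B_j\le\mu^{2(j-l)}B_l+(j-l)\mu^{j-l}\,O(\sigma_l^4),\qquad j>l.\tag{16}$$

*The objectives.* The variables are $x=(r,y,u)$, with $r,y\in\mathbb{R}$ and $u=(u_0,\ldots,u_k)$. For $0\le i\le k$, define

$$\begin{aligned}
g_i(r,y)&=a_ir+b_iy+\Psi_4(y-a_ir-b_iy),\\
h_i(r)&=\frac{B_i}{a_{i-1}}\Psi_{a_{i-1}}(r-r_i)\quad(i\ge1),\qquad h_0=0,\\
q_i(u)&=\frac12u_i^2+\frac L2\sum_{j\ne i}u_j^2,
\end{aligned}$$

and let $f_i=\Psi_4\circ g_i+h_i+q_i$. These functions are convex and nonnegative, and they vanish at $\bar x=0$.

The gradient of $g_i$ is always a convex combination of $v^i$ and $(0,1)$. It has norm at most one and is $\frac12$-Lipschitz. The Lipschitz constant of $h_i'$ is at most $B_i/a_{i-1}^2=1-p+O(\bar\sigma)\le1$. So the part of $f_i$ depending on $(r,y)$ has a $\frac74$-Lipschitz gradient, and $\nabla f_i$ is $L$-Lipschitz.

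*The iterates.* Let $x^l=(r_l,y_l,u^l)$, where

$$u^l_j=(-\mu)^{j-l}\sqrt{\mu B_j}\quad(j\ge l),\qquad u^l_j=0\quad(j<l).$$

At all these points $g_i\ge y_l-2\ge4$, so the outer ramp only subtracts a constant. The argument of the inner ramp is

$$y_l-a_ir_l-b_iy_l=(1-b_i)\,y_l\,(1-\sigma_i/\sigma_l),\tag{17}$$

which is nonpositive for $l\le i$. Therefore

$$G^l\equiv\nabla f_l(x^l)=(v^l,\xi^l),\qquad\xi^l=\nabla q_l(u^l).$$

Subtracting $\xi^l$ from $u^l$ annihilates coordinate $l$ and multiplies the others by $1-L$. Hence $x^{l+1}=x^l-G^l$ for $l<k$. By (16) and $\mu^2/(1-\mu^2)=1/(L(L-2))$,

$$\|\xi^l\|^2=\mu B_l+L^2\mu\sum_{j>l}\mu^{2(j-l)}B_j\le\frac{2B_l}{L-2}+O(\sigma_l^4).\tag{18}$$

*Condition (a).* For $i\ne l$,

$$(\nabla q_i(u^l)-\xi^l)^\top\xi^l=B_l-L(L-1)(u_i^l)^2.$$

Suppose first that $i<l$. Then $u_i^l=0$ and $h_i'(r_l)=0$, so (a) reduces to $\nabla g_i(r_l,y_l)^\top v^l\ge b_l$. The vector $(0,1)$ satisfies this with equality. If $\sigma_i\ge\frac{1+p}2\sigma_l$, then $v^i$ satisfies it too, because

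$$(v^i)^\top v^l\ge\Big(\frac{1+p}2-O(\bar\sigma)\Big)\sigma_l^2\ge b_l,$$

and hence so does $\nabla g_i(r_l,y_l)$. Otherwise (17) is at least $(1-p)y_k/4=4$, and $\nabla g_i(r_l,y_l)=(0,1)$.

Now suppose that $i>l$. The expression in (a) equals

$$(v^i-v^l)^\top v^l+\frac{B_ia_l}{a_{i-1}}+B_l-L\mu^{2(i-l)}B_i.$$

Its first term is nonnegative, since $a$ and $b$ increase on $[0,\bar\sigma]$. By (15), (16), and $a_{i-1}\le\sigma_i$, the other terms add up to at least

$$\big((1-p)(2-L\mu^2)-O(\bar\sigma)\big)\sigma_l^2.$$

This is positive for small $\bar\sigma$, as $L\mu^2=\mu+\mu^2<2$.

*Condition (b).* Consider the remainders from $x^l$ to $x^{l+1}$. That of $g_i$ is zero for $i>l$, by (17). For $i\le l$ it is at most $\frac18((v^i)^\top v^l-b_l)^2=O(\sigma_l^4)$. The remainder of $q_i$ is

$$\frac L2\|\xi^l\|^2-\frac{L-1}2(\xi^l_i)^2.$$

That of $h_i$ vanishes unless $i=l+1$, when it equals $B_i/2$. In that case it is offset by $\frac{L-1}2(\xi_i^l)^2=(L\mu)^2B_i/2\ge B_i/2$.

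The remainder $\mathcal R_i$ of $f_i$ is therefore at most $\frac L2\|\xi^l\|^2+O(\sigma_l^4)$. By (2), $(L-2+2\theta)/(L-2)=(1-\theta)/(1-p)$. Using (18) and (15), we find

$$\begin{aligned}
\mathcal R_i-(1-\theta)\|G^l\|^2&\le\frac{1-\theta}{1-p}B_l-(1-\theta)\sigma_l^2+O(\sigma_l^4)\\
&=-\frac{1-\theta}{1-p}\sigma_l^3+O(\sigma_l^4),
\end{aligned}$$

which is negative for small $\bar\sigma$.

Lemma 4.1 now applies, and $\|d^k\|\ge a_k\ge\bar\sigma/2$. On the other hand, $\|x^0-\bar x\|\le2r_0+\|\xi^0\|\le2C_1k^\alpha+O(1)$. ∎

The number of objectives in Theorem 4.1 grows with $k$. Two objectives are nevertheless enough to lose the rate of Theorem 3.2.

**Theorem 4.2.** *Fix $L>3$ and either test, with any value of its parameter. There are $c,\tau>0$ such that, for every sufficiently large $k$, there are two convex objectives with $L$-Lipschitz gradients in dimension at most $2k$, and a starting point, for which the iterates of Algorithm 1 converge to some $x^*\ne x^0$ and*

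$$\|d^k\|\ge\frac{c\,\|x^0-x^*\|}{k^{1-\tau}}.$$

**Proof:** Choose $\eta\in(0,1)$ with $3(1+\eta)^4\le L$. Then choose $\delta\in(0,1/5]$ such that

$$A\equiv\sqrt{1+\delta^2}\le1+\eta,\qquad9(1+L/\eta)\delta^2\le1-\theta.$$

*The path.* Let $J\ge0$ be the largest integer with $2\cdot100^{2J+2}\le k$. Divide the indices $0,\ldots,k$ into consecutive segments $h=0,\ldots,2J+1$. Segment $h\ge1$ has $n_h=100^{2J+2-h}$ indices, and segment $0$ has the remaining $n_0\ge100^{2J+2}$. At most $n_h/99$ indices come after segment $h$. Segments $2j$ and $2j+1$ form *stage* $j$.

Let $e_0,\ldots,e_{J+2}$ be the standard basis of $\mathbb{R}^{J+3}$. Put

$$\Delta_j=\delta A^{j-1}e_j\ \ (j\ge1),\qquad V_j=e_0+\Delta_1+\cdots+\Delta_j,\qquad D_j=\|\Delta_{j+1}\|^2=\delta^2A^{2j},$$

so that $\|V_j\|=A^j$. Define

$$P_j=V_j-3\Delta_{j+1},\qquad P_j'=V_j-\Delta_{j+1}.$$

Let $v^l=P_j$ in segment $2j$ and $v^l=P'_j$ in segment $2j+1$. Set $y^0=0$ and $y^{l+1}=y^l+v^l$, and let $Y_h$ be the first point of segment $h$. In stage $j$ we have $A^j\le\|v^l\|\le2A^j$.

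*Two families of ramps.* For $0\le j\le J$, let

$$S_j(y)=\Psi_{6D_j}\big(6D_j-2\Delta_{j+1}^\top(y-Y_{2j+1})\big).$$

Along the path, the argument is constant before stage $j$. It rises by $6D_j$ per step in segment $2j$ and by $2D_j$ per step in segment $2j+1$. It then falls by $2D_j$ per step, for fewer than $n_{2j+1}$ steps. Thus $-\nabla S_j(y^l)$ is zero before $Y_{2j+1}$, and equals $P_j'-P_j$ from $Y_{2j+1}$ on.

For $1\le j\le J$, let

$$\omega_j=P_{j+1}-P'_{j-1}=2\Delta_j+\Delta_{j+1}-3\Delta_{j+2},\qquad T_j(y)=\Psi_{50D_j}\big(-\omega_j^\top(y-Y_{2j})\big).$$

We have $\omega_j^\top v^l\le0$ before stage $j$, $\omega_j^\top P_j\le-D_j$, and $|\omega_j^\top v^l|\le30D_j$ for all $l$. Hence the argument of the ramp is nonpositive up to $Y_{2j}$. From $Y_{2j+1}$ on it is at least $(1-30/99)n_{2j}D_j\ge50D_j$, so that $-\nabla T_j(y^l)=\omega_j$ there.

For $i=0,1$, with congruences taken modulo two, define

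$$g_i(y)=-P_i^\top y+\sum_{j\equiv i}S_j(y)+\sum_{j\not\equiv i}T_j(y).$$

The $S_j$ vary in mutually orthogonal directions and have $\frac23$-Lipschitz gradients. The $T_j$ occurring in $g_i$ split, according to $j$ modulo four, into two families with mutually orthogonal directions, and $\|\omega_j\|^2\le23D_j$. So $\nabla g_i$ is $\frac53$-Lipschitz. Furthermore, $-\nabla g_i$ is everywhere $e_0$ plus a combination of the $\Delta_j$ with coefficients at most $11$ in absolute value. Thus $\|\nabla g_i\|^2\le w\equiv121A^{2J+4}$.

Let $l$ belong to stage $j$. If $i\equiv j$, the ramp contributions telescope to $-\nabla g_i(y^l)=v^l$. If $i\not\equiv j$, the vector $\tilde v=-\nabla g_i(y^l)$ equals $P_{j+1}$, except in segment $2j$ with $j\ge1$, where it is a convex combination of $P'_{j-1}$ and $P_{j+1}$. Direct computation gives

$$(P'_{j-1}-P_j)^\top P_j\ge-11D_j,\quad(P_{j+1}-P_j)^\top P_j=-12D_j,\quad(P_{j+1}-P_j')^\top P_j'=-2D_j.$$

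In all cases, therefore,

$$(\tilde v-v^l)^\top v^l\ge-12D_j.\tag{19}$$

On a step of stage $j$, only $S_j$ and $T_j$ can have nonzero remainders, and these are at most $3D_j$ and $9D_j$, respectively. Each $g_i$ contains at most one of the two, so its remainder is at most $9D_j$. In particular,

$$g_i(y^{l+1})-g_i(y^l)\le-\|v^l\|^2+21D_j<0.\tag{20}$$

*The oscillating coordinates.* Put $b_l=\sqrt{6D_j/\eta}$ for $l$ in stage $j$, and $b_{k+1}=b_k$. Then $b_l\le b_{l+1}\le Ab_l$. Let $\hat e_0,\ldots,\hat e_{k+1}$ be the standard basis of $\mathbb{R}^{k+2}$, and set $u^l=b_l\hat e_l$ and $\xi^l=u^l-u^{l+1}$.

Fix $i\in\{0,1\}$. For $l$ in stage $j$, let $H^l=\xi^l$ if $i\equiv j$, and $H^l=(1+\eta)\xi^l$ otherwise. For distinct $l,l'\le k$, we have $(H^l)^\top u^{l'}\le0$ and $(H^l)^\top u^l\ge b_l^2$, so

$$\frac{b_{l'}^2}2-\frac{b_l^2}2-(H^l)^\top(u^{l'}-u^l)\ge\frac{b_l^2+b_{l'}^2}2.$$

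Also $\|H^l\|^2\le2(1+\eta)^4b_l^2$. The product $(H^l)^\top H^{l'}$ vanishes unless the indices are consecutive, in which case $2|(H^l)^\top H^{l'}|\le(1+\eta)^4(b_l^2+b_{l'}^2)$. Hence $\|H^l-H^{l'}\|^2\le L(b_l^2+b_{l'}^2)$.

The triples $(u^l,H^l,b_l^2/2)$ thus satisfy (4), and the same estimates allow us to add the triple $(0,0,0)$. By Lemma 2.2, there is a convex function $q_i$ with $L$-Lipschitz gradient that is minimized at the origin and has $\nabla q_i(u^l)=H^l$ for $l\le k$.

*The objectives.* Let

$$f_i(y,u)=\Psi_w\big(g_i(y)-g_i(y^{k+1})+w\big)+q_i(u),\qquad i=0,1.$$

The first term is convex with an $\frac83$-Lipschitz gradient, so $f_i$ is convex and $\nabla f_i$ is $L$-Lipschitz. Both $g_i$ have slope $-1$ along $e_0$, so $\bar x=(y^{k+1}+we_0,0)$ minimizes both objectives. By (20), all the points $x^l=(y^l,u^l)$ lie where the outer ramp has slope one.

For $l$ in stage $j$, the objective with $i\equiv j$ has gradient $G^l=(-v^l,\xi^l)$ at $x^l$, and $x^{l+1}=x^l-G^l$. Condition (a) of Lemma 4.1 follows from (19) and $\eta\|\xi^l\|^2\ge12D_j$. Condition (b) holds because each remainder is at most

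$$9D_j+\frac L2\|\xi^l\|^2\le9(1+L/\eta)\delta^2A^{2j}\le(1-\theta)\|G^l\|^2.$$

Let $\tau=\log A/\log10^4$. Since $k<2\cdot100^{2J+4}$, we obtain

$$\|d^k\|\ge A^J\ge\big(k/(2\cdot10^8)\big)^\tau.$$

On the other hand, $\|y^{k+1}\|\le2n_0\sum_{h\ge0}(A/100)^h=O(k)$, $w=O(k)$, and $b_0=O(1)$. Thus $\|x^0-\bar x\|=O(k)$, and Lemma 4.1 completes the proof. ∎

## 5. Concluding remarks

For convex objectives with $L$-Lipschitz gradients and convergent iterates, the convex theorem of [2] implies that all iterates after the first $O(\epsilon^{-2})$ satisfy $\|d^k\|\le\epsilon$. For the same algorithm (test (B)) and $L>2$, Theorem 3.1 lowers this number to

$$O\Big(\epsilon^{-1-\frac{\gamma(L-2)}{2(L-\gamma)}}\Big),$$

and Theorem 4.1 shows that no bound independent of $m$ and $n$ has a smaller order. The first $\epsilon$-critical iterate appears within $O(1/\epsilon)$ iterations. Reaching approximate criticality and keeping it therefore obey the same $O(1/\epsilon)$ bound for one objective, but not for several.

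Our examples depend on $k$, and so does their dimension. The exact exponent for a fixed number $m\ge2$ of objectives remains open. For $L>3$ we have shown that it lies between $\alpha$ and $1-\tau$, without attempting to optimize $\tau$. We do not know whether two objectives can be slower than $1/k$ when $2<L\le3$, nor what the worst case is in a fixed dimension.
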